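# An exact horizon criterion for gain–loss ratio opportunities in markets with Lévy jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A market is free of λ gain–loss ratio opportunities exactly when some martingale measure has a density whose extreme values are in ratio at most λ. We turn this existence statement into one explicit inequality for a class of frictionless continuous-time markets with any number of stocks. Returns have a constant nonzero mean, Lévy jumps with finite mean, and a continuous part whose variance rate has a bounded exponential moment. The inequality bounds the trading horizon by an integral that depends only on λ, the mean return and the Lévy measure. It gives the best gain–loss ratio exactly, and shows that this ratio is often finite. We then ask whether prices are unique at the critical λ. For one pure-jump stock with positive mean return and asymptotically symmetric small jumps of stable type with index α, they are unique if 1 ≤ α < α₀, and they are not if α < 1 or α > α₀. Here α₀ = 1 + (2/π) arctan(2/π) ≈ 1.361.

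## 1. Introduction

No-arbitrage price intervals in incomplete markets are often too wide to be useful. Bernardo and Ledoit [2] narrowed them by also excluding trades whose expected gain exceeds λ times their expected loss. Pınar, Salih and Camcı [11] developed this idea on finite scenario trees. Their main result (Theorem 2 of [11]) says that such trades are absent if and only if there is a martingale measure that is λ-compatible to the physical measure. They find the smallest admissible λ by linear programming. They also prove that the measure is unique at that level for one stock and one period, provided that the stock price moves in every state, and they show that uniqueness can fail with two periods.

Biagini and Pınar [3] extended the equivalence to semimartingale markets. Their theorem does not say when the measure exists. They observe that no characterization is available in continuous time, show that the best gain–loss ratio is infinite in the Black–Scholes model, and expect the same in most common models. Lower bounds on martingale densities are studied abstractly by Rokhlin and Schachermayer [13], and by a backward recursion in discrete time by Rokhlin [12]. For exponential Lévy models, Kardaras [9] characterizes the absence of free lunches, which imposes no bounds on densities. The good-deal bounds of Björk and Slinko [4] allow jumps, but restrict the instantaneous Sharpe ratio.

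The present paper supplies the missing characterization for markets with constant mean return and Lévy jumps. Under Assumption 1 below, we add a third equivalent condition to the theorem of [11, 3]:

$$T\le \Theta(\lambda).$$

Here $T$ is the horizon, and $\Theta$ is a one-dimensional integral determined by the mean return and the Lévy measure. The diffusion volatility does not enter, even when it is stochastic. For one stock with mean excess return $m>0$, the best gain–loss ratio is finite exactly when downward jumps occur and the upward jumps contribute more than $m$ per unit time in expectation.

Our second result concerns uniqueness at the critical level. For the one-stock pure-jump models described in the abstract, we find a transition at the index $\alpha_0$. When $1\le\alpha<\alpha_0$, the critical measure is unique and its density takes only two values. To our knowledge, both results are new.

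The proofs follow the upper and lower edges of the density backward in time. This is a two-sided, continuous-time relative of the recursion in [12]. Coupled coefficients for positive and negative wealth, with a strategy that switches when a jump changes the sign of wealth, were used for constrained mean–variance problems by Czichowsky and Schweizer [6].

Section 2 describes the market and recalls the known duality. Section 3 proves the horizon criterion. Section 4 studies the critical value of λ and gives examples. Section 5 treats prices at that value, and Section 6 concludes. The longest proof is in the Appendix.

## 2. The market, gains and pricing kernels

Let $(\Omega,\mathcal F_T,(\mathcal F_t)_{t\le T},P)$ satisfy the usual conditions, with $T>0$. The riskless asset is the numéraire. The $d$ stocks have discounted prices $S^j=S_0^j\,\mathcal E(X^j)$, where $S^j_0>0$ is constant, $\mathcal E$ is the stochastic exponential, and

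$$X_t=mt+X^c_t+\int_0^t\!\!\int x\,\big(\mu(ds,dx)-\nu(dx)\,ds\big).$$

**Assumption 1.** The vector $m\in\mathbb R^d$ is nonzero. The jump measure $\mu$ of $X$ has compensator $\nu(dx)dt$, where $\nu$ is a Lévy measure on $(-1,\infty)^d$ with $\int(|x|^2\wedge|x|)\,d\nu<\infty$. The continuous local martingale $X^c$ has a covariance rate $c_t$ with $\sup_{t\le T}E\exp(\eta\operatorname{tr}c_t)<\infty$ for some $\eta>0$.

This assumption is in force throughout. It covers all exponential Lévy models with integrable prices and $m\neq0$, and Heston volatility combined with such jumps. If $m=0$, then $P$ is itself a martingale measure. We write

$$K(w)=\int(w\cdot x-1)^+\,\nu(dx)<\infty,\qquad w\in\mathbb R^d.$$

**Lemma 1.** *Fix $w\in\mathbb R^d$ and $s<T$. Let $W$ solve $dW=W_-\,w\cdot dX$ on $[s,T]$ with $W_s=1$. Then $W$ is of class (D), and for $t\ge s$,*

$$E[W_t|\mathcal F_s]=e^{(t-s)w\cdot m},\qquad E[W_t^-|\mathcal F_s]=e^{(t-s)w\cdot m}\,\frac{e^{2(t-s)K(-w)}-1}{2}.\tag{1}$$

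**Proof.** All exponentials start at time $s$. Since $|1+z|=1+z+2(1+z)^-$, the product formula for $\mathcal E$ gives

$$|W_t|=e^{(t-s)(w\cdot m+2K(-w))}\,\mathcal E(w\cdot X^c)_t\,\mathcal E(L)_t,$$

where $L$ is the compensated sum of the jumps $|1+w\cdot\Delta X|-1$.

By Jensen's inequality and Assumption 1, Novikov's condition holds for $w\cdot X^c$ on all short intervals. Hence $\mathcal E(w\cdot X^c)$ is a martingale. The change of measure that it defines leaves the compensator of $\mu$ unchanged [8, III.3.24], so $L$ remains a Lévy martingale. The stochastic exponential of a Lévy martingale is a martingale [5, Proposition 8.23]. Therefore $\mathcal E(w\cdot X^c)\mathcal E(L)$ is a $P$-martingale.

This gives class (D) and the value of $E[|W_t|\,|\mathcal F_s]$. The local martingale $e^{-(t-s)w\cdot m}W_t$ is then a martingale, and (1) follows from $W^-=(|W|-W)/2$. □

In particular, $S$ is of class (D). A *gain* is a finite sum $G=\sum_i\theta_i\cdot(S_{\tau_{i+1}}-S_{\tau_i})$, with increasing stopping times $\tau_i\le T$ and bounded $\mathcal F_{\tau_i}$-measurable holdings $\theta_i$. Gains form a linear subspace of $L^1(P)$.

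**Definition 1.** Let $\lambda>1$. A *λ gain–loss ratio opportunity* is a gain with $E[G^+]-\lambda E[G^-]>0$. A probability $Q\sim P$ is *λ-compatible* to $P$ if $\operatorname{ess\,sup}dQ/dP\le\lambda\operatorname{ess\,inf}dQ/dP$. A *λ-kernel* on $[s,T]$ is a martingale $Z$ with values in $[1,\lambda]$ such that $ZS$ is a martingale on $[s,T]$. When no interval is named, $s=0$.

The λ-compatible martingale measures are exactly those with density $Z_T/E[Z_T]$ for a λ-kernel $Z$. Since $S$ is of class (D) and $S_->0$, the condition on $ZS$ is equivalent to $ZX$ being a local martingale. In that case $ZW$ is a local martingale whenever $W$ is an integral of a locally bounded predictable process against $X$.

Part 1 of the next lemma is the duality of [11, 3]. We include its short proof.

**Lemma 2.**

1. *There is no λ gain–loss ratio opportunity if and only if a λ-kernel exists.*
2. *If $Z^n$ is a λ-kernel on $[s_n,T]$ and $s_n\downarrow0$, then $(Z^n_T)$ has a weak\* cluster point in $L^\infty$. Every such point is the terminal value of a λ-kernel on $[0,T]$.*

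**Proof.** Given a kernel, $E[G^+]-\lambda E[G^-]\le E[Z_TG]=0$. Conversely, if there is no opportunity, the sublinear functional $G\mapsto\lambda E[G^+]-E[G^-]$ is nonnegative on the space of gains. By the Hahn–Banach theorem, it dominates a linear functional on $L^1$ that vanishes on this space. That functional is represented by some $Z_T\in[1,\lambda]$, whose conditional expectations form a kernel.

For part 2, the order interval $[1,\lambda]$ is weak\* compact. A cluster point annihilates $1_A(S_t-S_s)$ for $0<s<t$ and $A\in\mathcal F_s$. Right-continuity and class (D) extend this to $s=0$. □

## 3. Gain–loss ratio opportunities and the trading horizon

Let $\mathcal G$ be the set of Borel functions $g:\mathbb R^d\to[0,1]$ with $\int g\,d\nu<\infty$. Define

$$I(v)=\inf\Big\{\int g\,d\nu:\ g\in\mathcal G,\ \int x\,g(x)\,\nu(dx)=v\Big\},\qquad\inf\emptyset=\infty.$$

Thus $I(v)$ is the least jump intensity that carries the mean return $v$. This is a Neyman–Pearson problem. For a probability measure $\nu$, the graph of $I$ is the lower boundary of the lift zonoid of [10].

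**Lemma 3.** *We have $I(v)=\sup_w\{w\cdot v-K(w)\}$. The infimum defining $I(v)$ is attained when finite, and $I(v)>0$ for $v\ne0$.*

**Proof.** The set $\mathcal G_k=\{g\in\mathcal G:\int g\,d\nu\le k\}$ is bounded, closed and convex in the separable space $L^2(\nu)$. It is therefore weakly compact and metrizable. The map $g\mapsto\int xg\,d\nu$ is weakly continuous on it, because $x1_{\{|x|\le R\}}\in L^2(\nu)$ and $\int_{|x|>R}|x|\,d\nu\to0$.

Hence the infimum is attained, which also gives positivity, and the convex function $I$ has compact sublevel sets. Its conjugate is $\sup_{g\in\mathcal G}\int(w\cdot x-1)g\,d\nu=K(w)$, attained at $g=1_{\{w\cdot x>1\}}$. The Fenchel–Moreau theorem finishes the proof. □

For $r>1$, put

$$
\begin{aligned}
\varphi_a(r)&=(r-1)\,I\Big(\frac{-m}{r-1}\Big)=\sup_w\{w\cdot m-(r-1)K(-w)\},\\
\varphi_b(r)&=\frac{r-1}{r}\,I\Big(\frac{rm}{r-1}\Big)=\sup_w\Big\{w\cdot m-\frac{r-1}{r}K(w)\Big\}.
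\end{aligned}\tag{2}
$$

The suprema also define $\varphi_a(1)=\varphi_b(1)=\infty$. With the convention $1/\infty=0$, set

$$\Phi=\varphi_a+\varphi_b,\qquad \rho=\inf\{r:\Phi(r)<\infty\},\qquad \Theta(\lambda)=\int_1^\lambda\frac{dr}{r\,\Phi(r)}.$$

The functions $\varphi_a$ and $\varphi_b$ are positive and nonincreasing. They are convex in $r-1$ and in $1-1/r$ respectively, and so are continuous on $(\rho,\infty)$.

If $\rho=\infty$, then $\Theta\equiv0$ and we put $\lambda^*=\infty$. Otherwise $\Theta$ vanishes on $[1,\rho]$, is $C^1$ and strictly increasing on $(\rho,\infty)$, and tends to infinity. We then define $\lambda^*>\rho$ by $\Theta(\lambda^*)=T$.

**Theorem 1.** *Under Assumption 1, the following are equivalent for every $\lambda>1$.*

1. *The market has no λ gain–loss ratio opportunity.*
2. *Some probability λ-compatible to $P$ makes $S$ a martingale.*
3. *$T\le\Theta(\lambda)$.*

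The measure in condition 2 comes from the following construction. Suppose $\rho<\infty$. Define $r(t)$ by $\Theta(r(t))=t$, with $r(0)=\rho$, so that $r'=r\Phi(r)$ on $(0,T]$. Put

$$a(t)=\exp\int_t^T\varphi_a(r(s))\,ds,\qquad b(t)=\lambda^*\exp\Big(-\int_t^T\varphi_b(r(s))\,ds\Big),\qquad h=b-a.$$

Then $b/a=r$ and $1\le a\le b\le\lambda^*$. We call $[a(t),b(t)]$ the *corridor*.

**Lemma 4.** *Let $\rho<\infty$ and $0<s<T$. For every $\mathcal F_s$-measurable $\zeta\in[a(s),b(s)]$, there is a $\lambda^*$-kernel on $[s,T]$ that starts at $\zeta$ and stays in the corridor.*

**Proof.** Choose minimizers $g_t$ for $I(-m/(r(t)-1))$ and $\bar g_t$ for $I(r(t)m/(r(t)-1))$.

They can be taken jointly Borel in $(t,x)$. Indeed, the two minimum values are continuous on $[s,T]$, so each set of minimizers has a closed graph in $[s,T]\times\mathcal G_k$ for some $k$. The Kuratowski–Ryll-Nardzewski theorem [1, Theorem 18.13] gives Borel selections, and a Borel map into $L^2(\nu)$ has a jointly measurable version.

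By (2),

$$h\!\int\! g_t\,d\nu=-a',\qquad h\!\int\!\bar g_t\,d\nu=b',\qquad h\!\int\! xg_t\,d\nu=-am,\qquad h\!\int\! x\bar g_t\,d\nu=bm.\tag{3}$$

Starting from $p_s=(\zeta-a(s))/h(s)$, solve the linear equation

$$dp_t=\int\big[(1-p_{t-})g_t(x)-p_{t-}\bar g_t(x)\big]\,\mu(dt,dx).$$

Its driving processes have integrable variation. Each jump sends $p$ to $p(1-\bar g)+(1-p)g$, which preserves $[0,1]$. Discarding the jumps with $|x|<1/n$ and letting $n\to\infty$ shows that $p$ stays in $[0,1]$.

Set $Z=a+hp$ and $\xi=h[(1-p_-)g-p_-\bar g]$. The first two identities in (3) give

$$\int\xi\,d\nu=-(1-p_-)a'-p_-b'.$$

Hence $dZ=\int\xi\,(\mu(dt,dx)-\nu(dx)dt)$, and $Z$ is a bounded martingale. The last two identities give $\int x\xi\,d\nu=-Z_-m$. The drift of $ZX$, which is $Z_-m+\int x\xi\,d\nu$, therefore vanishes. □

**Proof of Theorem 1.** Conditions 1 and 2 are equivalent by Lemma 2. If condition 3 holds, then $\rho<\infty$ and $\lambda\ge\lambda^*$. Apply Lemma 4 with $s\downarrow0$, and then part 2 of Lemma 2. This yields a $\lambda^*$-kernel, which is also a λ-kernel.

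It remains to derive condition 3 from the existence of a λ-kernel $Z$. Put

$$a_Z(t)=\operatorname{ess\,inf}Z_t,\qquad b_Z(t)=\operatorname{ess\,sup}Z_t,\qquad r_Z=b_Z/a_Z.$$

By the martingale property, $a_Z$ is nonincreasing and $b_Z$ is nondecreasing.

Take $W$ as in Lemma 1. The local martingale $ZW$ is of class (D), so $Z_s=E[Z_tW_t|\mathcal F_s]$. Write $\delta=(e^{2(t-s)K(-w)}-1)/2$. Bounding $Z_t$ separately on $\{W_t>0\}$ and $\{W_t<0\}$ and using (1), we obtain

$$
\begin{aligned}
a_Z(s)&\ge e^{(t-s)w\cdot m}\big[a_Z(t)-(b_Z(t)-a_Z(t))\,\delta\big],\\
b_Z(s)&\le e^{(t-s)w\cdot m}\big[b_Z(t)+(b_Z(t)-a_Z(t))\,\delta\big].
\end{aligned}
$$

Fix a time $t$ at which both monotone functions are differentiable, and let $s\uparrow t$. Taking the supremum over $w$ in each inequality separately gives, for almost every $t$,

$$-(\log a_Z)'\ge\varphi_a(r_Z),\qquad(\log b_Z)'\ge\varphi_b(r_Z).\tag{4}$$

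Thus $(\log r_Z)'\ge\Phi(r_Z)>0$ almost everywhere. In particular $\Phi(r_Z)$ is finite almost everywhere and $r_Z$ is strictly increasing, so $r_Z(t)>\rho$ for all $t>0$. The chain rule now gives $(\Theta\circ r_Z)'\ge1$ almost everywhere. The increment of a nondecreasing function is at least the integral of its derivative. Hence

$$\Theta(r_Z(t))-\Theta(r_Z(s))\ge t-s,\qquad 0\le s\le t\le T.\tag{5}$$

Since $r_Z(T)\le\lambda$, we conclude that $\Theta(\lambda)\ge T$. □

## 4. The critical value of λ

Theorem 1 determines the best gain–loss ratio and says when it is finite.

**Corollary 1.** *Under Assumption 1, the supremum of $E[G^+]/E[G^-]$ over nonzero gains equals $\lambda^*$. It does not depend on $X^c$. Moreover:*

1. *$\lambda^*<\infty$ if and only if $I(-\varepsilon m)$ and $I((1+\varepsilon)m)$ are both finite for some $\varepsilon>0$. In that case, for fixed $m$ and $\nu$, we have $\lambda^*\downarrow\rho$ as $T\downarrow0$, and $T^{-1}\log\lambda^*\to\lim_{r\to\infty}\Phi(r)\in(0,\infty)$ as $T\to\infty$.*
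2. *Let $d=1$, $m>0$ and $M_\pm=\int x^\pm d\nu\in[0,\infty]$. Then $\lambda^*<\infty$ if and only if $M_->0$ and $M_+>m$. In that case*
$$\rho=\max\Big\{1+\frac m{M_-},\ \Big(1-\frac m{M_+}\Big)^{-1}\Big\}.$$

**Proof.** The first claim restates Theorem 1. For part 1, put $r=1+1/\varepsilon$ in (2). The limits follow from the definition of $\Theta$, the monotonicity of $\Phi$ and the bound $\Phi\ge I(m)>0$. For part 2, the set where $I$ is finite is an interval with endpoints $-M_-$ and $M_+$. □

**Example 1.** Let $m=0.05$, and let the stock jump by $+10\%$ and by $-10\%$, each at unit rate. Add any continuous part allowed by Assumption 1. Then $I(v)=10|v|$ for $|v|\le0.1$, and $I(v)=\infty$ otherwise. Hence $\Phi(r)=1$ for $r\ge2$ and $\Phi(r)=\infty$ for $r<2$. The best gain–loss ratio is exactly

$$\lambda^*=2e^{T}.$$

**Example 2.** Take one stock with $m>0$. In the Black–Scholes model $\nu=0$ and $\lambda^*=\infty$, as found in [3]. In the Merton and Bates models, with nondegenerate normal log-jumps $J$ arriving at rate $n$, the ratio is finite exactly when $nE[(e^J-1)^+]>m$. In the normal inverse Gaussian model with integrable prices, $M_+=M_-=\infty$. The ratio is then always finite, and $\rho=1$.

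The corridor also constrains every kernel at the critical level.

**Proposition 1.** *Let $\lambda^*<\infty$. Every $\lambda^*$-kernel satisfies $a(t)\le Z_t\le b(t)$ for $0<t\le T$, and $\operatorname{ess\,inf}Z_T=1$. Distinct $\lambda^*$-kernels therefore define distinct probability measures.*

**Proof.** Applying (5) on $[0,t]$ and on $[t,T]$ forces $\Theta(r_Z(t))=t$. Thus $r_Z=r$ on $(0,T]$. In particular, $a_Z(T)=1$ and $b_Z(T)=\lambda^*$. Integrating (4) over $[t,T]$ gives $a_Z(t)\ge a(t)$ and $b_Z(t)\le b(t)$. Two proportional terminal values with the same essential infimum are equal, which proves the last claim. □

## 5. Prices of contingent claims at the critical level

As in [11], the gain–loss price interval of a discounted claim $F\in L^1(P)$ is the range of $E^Q[F]$ over λ-compatible martingale measures. Call such a measure *critical* when $\lambda=\lambda^*$. By weak\* compactness, the intervals decrease to the critical interval as $\lambda\downarrow\lambda^*$. Writer and buyer therefore reach a common price for every claim exactly when the critical measure is unique.

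**Assumption 2.** We have $d=1$, $m>0$ and $X^c=0$. The measure $\nu$ has a density $f$ with $|x|^{1+\alpha}f(x)=C+O(|x|)$ as $x\to0$, where $C>0$ and $0<\alpha<2$.

The normal inverse Gaussian model satisfies the density condition with $\alpha=1$. The CGMY model with $0<Y<2$ satisfies it with $\alpha=Y$.

Suppose Assumption 2 holds with $\alpha\ge1$. Then $\rho=1$, and there is a natural critical measure. For $t>0$, let $\ell(t)$ and $u(t)$ be the smallest positive solutions of

$$\int_{x<-\ell}|x|\,d\nu=\frac m{r(t)-1},\qquad\int_{x>u}x\,d\nu=\frac{r(t)\,m}{r(t)-1}.\tag{6}$$

They are nondecreasing in $t$ and tend to zero as $t\downarrow0$. Call a jump at time $t$ *large* if it falls outside $[-\ell(t),u(t)]$, and let $N(t)$ be the rate of large jumps.

The functions $g_t=1_{\{x<-\ell(t)\}}$ and $\bar g_t=1_{\{x>u(t)\}}$ attain the bound $I(v)\ge wv-K(w)$, with $w=-1/\ell$ and $w=1/u$ respectively. They are therefore minimizers, and (3) gives

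$$h'=Nh.\tag{7}$$

Since $h(0)=0$, we have $\int_0^tN=\infty$ for every $t>0$. Almost surely, each interval $(0,t]$ thus contains a last large jump. Let $\sigma_t\in\{+1,-1\}$ be its sign, and put

$$Z^*_t=\begin{cases}a(t)&\text{if }\sigma_t=+1,\\ b(t)&\text{if }\sigma_t=-1.\end{cases}$$

On each $[s,T]$ this is the process of Lemma 4. So $Z^*$ is a $\lambda^*$-kernel, with $Z^*_0=a(0)$.

**Theorem 2.** *Let Assumption 1 hold with $\lambda^*<\infty$, and put $\alpha_0=1+\frac2\pi\arctan\frac2\pi$.*

1. *If $\rho>1$, the critical measure is not unique.*
2. *Under Assumption 2 with $1\le\alpha<\alpha_0$, the critical measure is unique. Every integrable claim has the single price*
$$\frac{E[F]+(\lambda^*-1)E[F1_A]}{1+(\lambda^*-1)P(A)},$$
*where $A$ is the event that the last large jump in $(0,T]$ is downward.*
3. *Under Assumption 2 with $\alpha<1$ or $\alpha>\alpha_0$, the critical measure is not unique.*

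The proof is in the Appendix. It compares two rates near time zero: the rate at which the corridor opens, and the rate at which a leveraged portfolio typically loses value. The index $\alpha_0$ is where they are equal.

## 6. Conclusions

Under Assumption 1, the absence of λ gain–loss ratio opportunities is equivalent to $T\le\Theta(\lambda)$. Jumps can make the best gain–loss ratio finite in continuous time, while the diffusion volatility has no effect on it. Under Assumption 2 and $\lambda^*<\infty$, we also decided uniqueness of critical prices for every index except $\alpha=\alpha_0$. That index remains open, as does uniqueness in other markets with $\rho=1$. We have not treated state-dependent mean returns or jump measures, or transaction costs.

## Appendix A. Proof of Theorem 2

### A.1. The case ρ > 1

Apply Lemma 4 once with $\zeta=a(s)$ and once with $\zeta=b(s)$, and let $s\downarrow0$. Lemma 2 yields two $\lambda^*$-kernels, with means $a(0)$ and $b(0)=\rho a(0)$. They define different measures by Proposition 1. This proves part 1. It also settles $\alpha<1$ in part 3, since then $M_-<\infty$ and $\rho>1$.

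### A.2. Estimates for 1 ≤ α < 2

Define the predictable portfolio weight

$$w_t=\begin{cases}1/\ell(t)&\text{if }\sigma_{t-}=+1,\\ -1/u(t)&\text{if }\sigma_{t-}=-1.\end{cases}$$

A jump $x$ changes the sign $\sigma$ exactly when $w_tx<-1$.

Integration by parts and the formula $\mathrm{p.v.}\int_0^\infty v^{k-1}(1-v)^{-1}dv=\pi\cot\pi k$, valid for $0<k<1$, give

$$-\frac\alpha2\int_0^\infty\frac{\log|1-z^2|}{z^{1+\alpha}}\,dz=\frac\pi2\tan\frac{\pi(\alpha-1)}2=:\gamma.\tag{8}$$

Thus $\gamma<1$ for $\alpha<\alpha_0$, and $\gamma>1$ for $\alpha>\alpha_0$.

Write $\nu=C|x|^{-1-\alpha}dx+\tilde\nu$. The signed measure $\tilde\nu$ has density $O(|x|^{-\alpha})$ near zero, so $\int_{|x|\le1}|x|\,d|\tilde\nu|<\infty$. The substitution $z=wx$ shows that, as $|w|\to\infty$,

$$\int\big|\log|1+wx|\big|\,d|\tilde\nu|=O(|w|^{\alpha-1}+\log^2|w|)=o(|w|),\qquad\int\log^2|1+wx|\,d\nu=O(|w|^\alpha).\tag{9}$$

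For the stable part of $\nu$ we combine $x$ with $-x$ and use (8). Together with (9), this gives

$$\psi(w):=wm+\int\big(\log|1+wx|-wx\big)\,d\nu=-\frac{2C}\alpha\gamma|w|^\alpha+m_0w+o(|w|),\tag{10}$$

where $m_0=m-\int_{|x|>1}x\,d\nu-\int_{|x|\le1}x\,d\tilde\nu$.

As $t\downarrow0$, the rates of downward and upward large jumps are asymptotic to $(C/\alpha)\ell^{-\alpha}$ and $(C/\alpha)u^{-\alpha}$. Hence $|w_t|^\alpha=O(N(t))$. If $\alpha>1$, then (6) and $r(t)\to1$ give $u/\ell\to1$, so that

$$N(t)\sim\frac{2C}\alpha|w_t|^\alpha,\qquad w_t=o(N(t)).\tag{11}$$

All these estimates hold for both values of $\sigma_{t-}$.

### A.3. Uniqueness for 1 ≤ α < α₀

Let $Z$ be a $\lambda^*$-kernel and put $Y=Z-Z^*$. Proposition 1 gives $0\le\sigma Y\le h$.

For $s>0$, let $W$ solve $dW=W_-w\,dX$ on $[s,T]$ with $W_s=\sigma_s$. Since $\nu$ has no atoms, $W$ almost surely never vanishes, and its sign is $\sigma$. So $YW$ is a nonnegative local martingale, and

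$$E|Y_tW_t|\le E|Y_s|\le h(s),\qquad s\le t\le T.\tag{12}$$

Fix $t_0$ so small that the bounds of A.2 hold on $(0,t_0]$. By (7),

$$\Lambda_s:=\int_s^{t_0}N\,dt=\log\frac{h(t_0)}{h(s)}\to\infty\qquad\text{as }s\downarrow0.$$

The formula for the stochastic exponential reads

$$\log|W_{t_0}|=\int_s^{t_0}\psi(w_t)\,dt+\int_s^{t_0}\!\!\int\log|1+w_tx|\,\big(\mu(dt,dx)-\nu(dx)dt\big).$$

By (9), the last term has variance $O(\Lambda_s)$. If $\alpha>1$, then (10) and (11) show that the first term is $-\gamma\Lambda_s+o(\Lambda_s)$.

If $\alpha=1$, then $\gamma=0$ and the first term is $m_0\int_s^{t_0}w_t\,dt+o(\Lambda_s)$. In this case the drift of $\sigma$ is

$$-2\big[1_{\{\sigma_-=1\}}\nu(x<-\ell)-1_{\{\sigma_-=-1\}}\nu(x>u)\big]=-2Cw_t+o(N(t)).$$

The martingale part of $\sigma$ on $[s,t_0]$ has variance at most $4\Lambda_s$. Since $|\sigma|=1$, it follows that $\int_s^{t_0}w_t\,dt=o(\Lambda_s)$ in probability.

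In both cases $\Lambda_s^{-1}\log|W_{t_0}|\to-\gamma$ in probability. As $\gamma<1$, we get $|W_{t_0}|e^{\Lambda_s}\to\infty$ in probability. But (12) says that

$$E\big[|Y_{t_0}|\,|W_{t_0}|\,e^{\Lambda_s}\big]\le h(t_0).$$

Fatou's lemma gives $Y_{t_0}=0$. Applying (12) again, with $s=t_0$ and $t=T$, gives $Y_T=0$. Hence $Z_T=Z^*_T=1+(\lambda^*-1)1_A$, which proves part 2.

### A.4. Non-uniqueness for α₀ < α < 2

We construct perturbations of $Z^*$ that start at a small time $s$ and do not fade as $s\downarrow0$.

*Step 1: a multiplier for the limiting jump measure.* Let $\nu_0(dz)=\frac\alpha2|z|^{-1-\alpha}dz$. Call a Borel function $y$ *admissible* if:

- $|y|$ and $1/|y|$ are bounded;
- $y=1$ near zero;
- $y(z)<0$ exactly when $z<-1$.

For such $y$, put

$$J(y)=\int\big[\log|y|-(1+z)(y-1)\big]\,d\nu_0.$$

We claim that some admissible $y$ satisfies

$$\int z(y-1)\,d\nu_0=0,\qquad J(y)>1.\tag{13}$$

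Let $y_n=1$ on $|z|\le1/n$. Elsewhere, let $y_n$ be $1/(1+z)$ with its modulus clipped to $[1/n,n]$. The integrand of $J$ is concave in $|y|$ and is largest at $|y|=1/|1+z|$. Along $y_n$ it is at least the integrable function $-2(1+z)^-$, and it increases to $z-\log|1+z|$. By monotone convergence and (8), $J(y_n)\to\gamma>1$.

Fix $n\ge2$ with $J(y_n)>1$, and let $d_0=\int z(y_n-1)\,d\nu_0$. If $d_0>0$, cancel it by adding a positive constant to $y_n$ on $(-1,-1+\varepsilon)$. If $d_0<0$, add a negative constant on $(-1-\varepsilon,-1)$ instead. Either change increases $|y_n|$, so it lowers $J$ by at most $\varepsilon|d_0|/(1-\varepsilon)$. A small $\varepsilon$ gives (13).

*Step 2: multipliers for the market.* Let $\nu_t$ be the image of $\nu/N(t)$ under $x\mapsto w_tx$. For $\alpha>1$ we have $\int|x|\,d|\tilde\nu|<\infty$. Hence (11) implies, for every $\varepsilon>0$,

$$\int_{|z|>\varepsilon}|z|\,d|\nu_t-\nu_0|\to0\qquad\text{as }t\downarrow0.$$

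Also $w_tm/N(t)\to0$. For small $t$, we can therefore add to $y$ an $o(1)$ multiple of $1_{(1,2)}$ and obtain an admissible $y_t$ with

$$\frac{w_tm}{N(t)}+\int z(y_t-1)\,d\nu_t=0.\tag{14}$$

It depends measurably on $t$ and $\sigma_{t-}$. Put $k_t=1+\int(y_t-1)\,d\nu_t$. By (13),

$$k_t-\int\log|y_t|\,d\nu_t\to1-J(y)<0.$$

Choose $t_0\in(0,T)$ small and $H\ge1$ large, so that on $(0,t_0]$:

- $|y_t|$, $1/|y_t|$ and $|k_t|$ are at most $H$;
- the jumps that are large or have $y_t(w_tx)\ne1$ occur at rate at most $HN(t)$;
- $k_t-\int\log|y_t|\,d\nu_t$ is bounded above by a negative constant.

A Taylor expansion in $\beta$, uniform in $t$, then gives $\beta\in(0,1/(2H)]$ and $\kappa>0$ with

$$\int(|y_t|^{-\beta}-1)\,d\nu_t+\beta k_t\le-\kappa,\qquad 0<t\le t_0.\tag{15}$$

For $q\in(0,1]$, define

$$y^q_t(x)=q\,y_t(w_tx)+(1-q)\,1_{[-\ell(t),u(t)]}(x).$$

This function never vanishes, and it is negative exactly when the jump changes $\sigma$. By (6) and (14),

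$$m+\int x(y^q_t-1)\,d\nu=0,\qquad\int(y^q_t-1)\,d\nu=N(qk_t-1).\tag{16}$$

*Step 3: a perturbation inside the corridor.* Fix $s\in(0,t_0)$ and put

$$q(D)=\min\Big\{1,\frac{1-D}{4HD}\Big\}.$$

Define a process $D$ on $[s,t_0]$ by $D_s=1/2$ and the following rules, with $q=q(D_{t-})$. A jump $x$ multiplies $D$ by $|y_t^q(x)|$. Between jumps, $D'=-qk_tND$. Only finitely many jumps change $D$, and we have these bounds:

- Between jumps, $|D'|\le HND$ and $|D'|\le N(1-D)/4$.
- A jump that is not large changes $D$ by at most $(1-D)/4$ and leaves it at least $D/H$.
- A large jump sends $D$ into $[qD/H,\,1/4]$.

Hence $D$ stays in $(0,1)$. Put $Y=\sigma hD$. By (7) and the second identity in (16),

$$dY=Y_-\int(y^q_t-1)\,\big(\mu(dt,dx)-\nu(dx)dt\big).$$

So $Y$ is a bounded martingale. By the first identity in (16), $YX$ is a local martingale. The process $Z^*+Y$ lies in the corridor. Continuing it beyond $t_0$ by Lemma 4 gives a $\lambda^*$-kernel $Z^{(s)}$ on $[s,T]$.

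*Step 4: the perturbation survives.* We use a Foster–Lyapunov argument. Let $V_1=D^{-\beta}$ and $V_2=(1-D)^{-\beta}$, and write $\mathcal LV$ for the drift of $V$ divided by $N(t)$. Large jumps have rate $N$, so the bounds of Step 3 give

$$\mathcal LV_2\le\Big(\frac\beta4+\frac{\beta H}3-1\Big)V_2+\frac43\le-\frac12V_2+\frac43.$$

Where $q=1$, inequality (15) gives $\mathcal LV_1\le-\kappa V_1$.

Where $q<1$, we have $D>1/(4H+1)$. There $V_1$, its continuous drift divided by $N$, and its values after jumps that are not large are all bounded. After a large jump, its value is at most $(4H^2)^\beta V_2$. Since $V_2\ge1$, there is a constant $C_1>0$, independent of $s$, such that everywhere

$$\mathcal LV_1\le-\kappa V_1+C_1V_2.$$

Consequently $V=V_1+4C_1V_2$ satisfies

$$\mathcal LV\le-\kappa'(V-C_2),\qquad\kappa'=\min\{\kappa,1/4\},\qquad C_2=\frac{16C_1}{3\kappa'}.$$

The process $(V-C_2)\exp(\kappa'\int_s^tN)$ is a local supermartingale bounded below, and hence a supermartingale. Thus $E[D_{t_0}^{-\beta}]\le C_3$ for a constant $C_3$ independent of $s$. Jensen's inequality now gives

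$$E\big[\sigma_{t_0}(Z^{(s)}_T-Z^*_T)\big]=h(t_0)\,E[D_{t_0}]\ge h(t_0)\,C_3^{-1/\beta}>0.$$

This bound passes to every weak\* cluster point as $s\downarrow0$. By Lemma 2, such a point defines a $\lambda^*$-kernel different from $Z^*$. By Proposition 1, it gives a second critical measure. □
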